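# Capacities of Compound Classical-Quantum Channels of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the coding theorem for compound classical-quantum channels depends on the output dimension $d$. The number $a\ge2$ of input letters and the maximal error probability are fixed. Every compound channel of capacity $C$ has codes of length $n$ and size $M$ with
$$\log M\ge nC-\tfrac{a-1}{2}\,d^2\log(1+n/d^2)-O(d^2+\sqrt n).$$
For $d\ge a$ this bound is tight, up to the remainder, for the class of all channels whose Holevo information at the uniform input is at least a fixed $R\in(0,\log a)$. Consequently, the capacity formula holds uniformly over all compound channels if and only if $d=o(\sqrt n)$. For fixed $\eta>0$ and $d^{4/3+\eta}\le n\le d^2$, the optimal $\log M$ for the same class has order $n^2/d^2$ as $d\to\infty$. For $n/d^2\to c$ we compute the exact rate of codes of uniform type when the outputs are maximally mixed on unknown orthogonal subspaces of dimension $d/a$.

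## I. Introduction

A compound classical-quantum channel (cq-channel) is a set $T$ of memoryless channels, one of which is in use. Sender and receiver know only $T$. Bjelaković and Boche [1] proved that, for a finite input alphabet and a fixed finite output dimension, the optimal rate at every maximal error probability in $(0,1)$ is
$$C(T):=\max_p\inf_{W\in T}\chi(p,W).\tag{1}$$

This theorem does not say how long a block must be before (1) describes what is achievable. For a known channel with a fixed input alphabet, the necessary length does not grow with the output dimension $d$. For an unknown channel it does, because the receiver must extract from the block information about $d\times d$ matrices as well as the message.

We prove a coding theorem that is uniform in $n$, $d$ and $T$, together with a matching converse. It contains the theorem of [1], identifies the exact range of dimensions in which that theorem remains valid, and gives the worst-case loss with its leading constant. We also describe what happens outside this range.

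Section II reviews earlier work, and Section III states the main theorem. In Section IV we analyze a measurement that estimates the Holevo information without knowledge of the channel. Section V derives the direct part and the converse from it. Section VI uses a different statistic to treat block lengths of order $d^2$ and below. A packing argument is deferred to the Appendix.

### A. Notation

Logarithms are natural. The input alphabet $A$ has $a\ge2$ letters, and $u$ is the uniform distribution on $A$. A cq-channel $W$ assigns to each $x\in A$ a state $D_x$ on $\mathbb C^d$, and $D_{x^n}:=D_{x_1}\otimes\dots\otimes D_{x_n}$. With $S$ the von Neumann entropy,
$$\chi(p,W):=S(\sigma)-\sum_xp(x)S(D_x),\qquad \sigma:=\sum_xp(x)D_x .$$
This quantity is concave in $p$, convex in $W$, and lies in $[0,\log a]$.

A word $x^n$ has type $p$ if each letter $x$ occurs $n_x=np(x)$ times. There are at most $(n+1)^a$ types, and the words of type $p$ have $p^{\otimes n}$-probability at least $(n+1)^{-a}$.

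Constants implied by $O(\cdot)$ depend only on $a$, on the error probability $\varepsilon$ and, where it occurs, on the parameter $R$. We often use $d\log(n+1)=O(d^2+\sqrt n)$.

## II. Short Overview of the Theory in Fixed Dimension

The classical form of (1) is due to Blackwell, Breiman and Thomasian [2] and to Wolfowitz [3]. It is achieved by Goppa's decoder, which maximizes the empirical mutual information; see [4]. The analysis of that decoder loses a power of the number of joint types. For $d$ output letters this number is $e^{o(n)}$ as long as $d=o(n)$.

Independently of [1], Hayashi [5] constructed a universal cq-code from Schur–Weyl duality. Further proofs appear in [6], [7]. Recently Watanabe, Hayashi, Matsuura and Cheng [8] found the optimal high-rate error exponent for constant-composition codes with unitarily invariant decoders. They also showed, by averaging over output rotations, that universality can lower the exponent. These results concern fixed $d$.

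The estimates in [5], [6] contain factors $(n+1)^{O(d^2)}$, which are negligible when $d^2\log n=o(n)$. Cacioppo, Nötzel and Rosati [9] use this condition to treat certain energy-constrained channels by truncation. We know of no earlier converse showing that a condition of this kind is necessary.

For universal compression in fixed dimension, Hayashi [10] found the minimax redundancy $\frac{d^2-1}{2}\log n+O(1)$. Paying such a price for each output state would suggest the coefficient $a/2$ in channel coding. We shall see that the correct coefficient is $(a-1)/2$.

## III. Compound CQ-Channels of Growing Dimension

A code of length $n$ and size $M$ consists of words $v_1,\dots,v_M\in A^n$ and operators $E_i\ge0$ with $\sum_iE_i\le\mathbf 1$. For a nonempty set $T$ of channels, let $M(T,n,\varepsilon)$ be the largest size of a code with
$$\operatorname{tr}(D_{v_i}E_i)\ge1-\varepsilon\qquad\text{for all }i\text{ and all }W\in T.$$

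For $0<R<\log a$ and $d\ge a$, let $T_{R,d}$ be the set of all channels into $\mathbb C^d$ with $\chi(u,W)\ge R$. It contains a classical $a$-ary symmetric channel $W^{\rm s}$ of capacity $R$, so $C(T_{R,d})=R$. Put
$$\Delta(n,d):=\frac{d^2}{2}\log\Big(1+\frac n{d^2}\Big).$$

**Theorem III.1.** *Let $\varepsilon\in(0,1)$ and $R\in(0,\log a)$. There are positive constants $K=K(a,\varepsilon)$ and $K'=K'(a,\varepsilon,R)$ such that the following hold for all $n\ge1$.*

1. *For every $d$ and every compound cq-channel $T$ with output dimension $d$,*
$$nC(T)-(a-1)\Delta(n,d)-K(d^2+\sqrt n)\le\log M(T,n,\varepsilon)\le nC(T)+K\sqrt n .$$
2. *For every $d\ge a$,*
$$\big|\log M(T_{R,d},n,\varepsilon)-nR+(a-1)\Delta(n,d)\big|\le K'(d^2+\sqrt n).$$
3. *For every $d\ge a$ with $n\le d^2$,*
$$\frac{n^2}{K'd^2}-K'\sqrt n\log^2(n+1)\le\log M(T_{R,d},n,\varepsilon)\le K'\Big(\frac{n^2}{d^2}+\log(n+1)\Big).$$

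*Proof.* Part 1 consists of Theorems V.2 and V.3. Part 2 follows from Theorems V.2 and V.6, and part 3 from Theorems VI.4 and VI.6. ∎

For fixed $d$, part 1 gives the theorem of [1]. The term $\Delta(n,d)$ dominates the remainder whenever $n^{1/4}\le d=o(\sqrt n)$. If $n\to\infty$ and $n=o(d^2)$, part 3 shows that $T_{R,d}$ admits no positive rate.

**Corollary III.2.** *Fix $a$ and $\varepsilon$.*

1. *Given a sequence $(d_n)$, the supremum of $|\frac1n\log M(T,n,\varepsilon)-C(T)|$ over all $T$ with output dimension $d_n$ tends to zero if and only if $d_n^2/n\to0$.*
2. *Let $n^*(\delta,d)$ be the least length from which on $\frac1n\log M(T,n,\varepsilon)\ge C(T)-\delta$ holds for all $T$ with output dimension $d$. As $\delta\to0$, uniformly in $d\ge\delta^{-1/2}$,*
$$n^*(\delta,d)=(1+o(1))\,\frac{a-1}{2}\,\frac{d^2}{\delta}\log\frac1\delta .$$

*Proof.* Sufficiency in 1 follows from part 1 of the theorem. For necessity, suppose $d_n^2\ge\eta n$ along a subsequence. Fix $R$ and choose $c\ge1/\eta$ with $\frac{a-1}2\log(1+c)>K'$. For $d=\lfloor\sqrt{n/c}\rfloor$, the set $T_{R,d}$ embeds into dimension $d_n$. By part 2 of the theorem, its rate stays bounded away from $R$.

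For 2, write $n=cd^2$. The worst-case rate loss is
$$\frac{a-1}{2c}\log(1+c)+O\Big(\frac1c+\frac1{d\sqrt c}\Big).$$
Put $c_0=\frac{a-1}{2\delta}\log\frac1\delta$. The remainder is $o(\delta)$ when $c\ge c_0/2$ and $d\ge\delta^{-1/2}$. The main term decreases in $c$, and at $c=tc_0$ it equals $(1+o(1))\delta/t$ for fixed $t$. ∎

## IV. Universal Estimation of the Holevo Information

We recall some standard representation theory [11]. Schur–Weyl duality gives
$$(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda Q_\lambda\otimes F_\lambda .$$
Here $\lambda$ runs over the Young diagrams with $n$ boxes and at most $d$ rows, of which there are at most $(n+1)^d$. The spaces $Q_\lambda$ and $F_\lambda$ carry irreducible representations of $U(d)$ and $S_n$. Their dimensions satisfy
$$q_\lambda=\frac{f_\lambda}{n!}\prod_{(i,j)\in\lambda}(d+j-i),\qquad f_\lambda\le\binom n\lambda:=\frac{n!}{\prod_i\lambda_i!}.\tag{2}$$
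We write $P_\lambda$ for the projection onto the summand $\lambda$, and $V_\pi$ for the operator permuting the tensor factors.

If $\rho$ has eigenvalues $r_1\ge\dots\ge r_d$, the largest eigenvalue of $\rho^{\otimes n}$ on this summand is $\prod_ir_i^{\lambda_i}$. Its maximum over all states is $m_\lambda:=\prod_i(\lambda_i/n)^{\lambda_i}$. Hence
$$\rho^{\otimes n}\le N_n:=\sum_\lambda m_\lambda P_\lambda\qquad\text{for every state }\rho.\tag{3}$$

Given a word $x^n$, we measure a diagram $\mu_x$ on the positions carrying the letter $x$. Let $P_{\boldsymbol\mu}=\bigotimes_xP_{\mu_x}$ and $N_{x^n}=\bigotimes_xN_{n_x}$ act on these groups of positions. Both are linear combinations of the $V_\pi$, so they commute with every $P_\lambda$ and every $\rho^{\otimes n}$. On $F_\lambda$ the projection $P_{\boldsymbol\mu}$ has rank $c^\lambda_{\boldsymbol\mu}\prod_xf_{\mu_x}$, where $c^\lambda_{\boldsymbol\mu}$ is the multiplicity of $Q_\lambda$ in $\bigotimes_xQ_{\mu_x}$.

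Our statistic is the following function of the outcome $(\boldsymbol\mu,\lambda)$:
$$G_{x^n}:=\log N_{x^n}-\log N_n .$$
It is $n$ times the Holevo information evaluated at the spectrum estimates of Keyl and Werner [12], and is a close relative of the statistic in [5]. What we need are bounds on it with the correct dependence on $d$. Put
$$B_n:=(n+1)^d\binom{n+\binom d2}{n}.$$

**Lemma IV.1.** *We have $f_\lambda m_\lambda\le1$ and $q_\lambda\le B_nf_\lambda m_\lambda$. Moreover, $\log B_n\le\Delta(n,d)+O(d^2+\sqrt n)$.*

*Proof.* The type bounds $(n+1)^{-d}\le\binom n\lambda m_\lambda\le1$ and (2) give the first claim. The second follows from the same bounds and
$$\frac{q_\lambda}{f_\lambda}\binom n\lambda=\prod_{i=1}^d\binom{\lambda_i+d-i}{d-i}\le\binom{n+\binom d2}{n},$$
where the inequality is a consequence of Vandermonde's identity. Finally, $\log\binom{n+t}{n}\le t\log(1+n/t)+t$. The right side increases in $t$ and is at most $\Delta(n,d)+d^2$ at $t=d^2/2$. ∎

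The next lemma is the source of the coefficient $a-1$.

**Lemma IV.2.** *For every permutation-invariant state $\omega$ and every word $x^n$,*
$$\operatorname{tr}\big(\omega\,e^{G_{x^n}}\big)\le(n+1)^{ad}B_n^{\,a-1}.$$

*Proof.* Number the letters $1,\dots,a$ and put $\mathcal V=Q_\lambda^*\otimes\bigotimes_{x\ge3}Q_{\mu_x}$. Then $c^\lambda_{\boldsymbol\mu}$ is the multiplicity of $Q_{\mu_1}^*$ in $Q_{\mu_2}\otimes\mathcal V$, and also that of $Q_{\mu_2}^*$ in $Q_{\mu_1}\otimes\mathcal V$. Thus
$$c^\lambda_{\boldsymbol\mu}q_{\mu_1}\le q_{\mu_2}\dim\mathcal V,\qquad c^\lambda_{\boldsymbol\mu}q_{\mu_2}\le q_{\mu_1}\dim\mathcal V .$$
Multiplying these and using Lemma IV.1, we obtain $c^\lambda_{\boldsymbol\mu}\le\dim\mathcal V\le B_n^{a-1}f_\lambda m_\lambda$.

By Schur's lemma, $\omega$ is maximally mixed on each factor $F_\lambda$. Therefore
$$\operatorname{tr}\big(\omega\,e^{G_{x^n}}\big)=\sum_\lambda\operatorname{tr}(\omega P_\lambda)\sum_{\boldsymbol\mu}c^\lambda_{\boldsymbol\mu}\frac{\prod_xf_{\mu_x}m_{\mu_x}}{f_\lambda m_\lambda}.$$
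The inner sum has at most $(n+1)^{ad}$ terms, each at most $B_n^{a-1}$. ∎

We next bound the bias of the entropy estimate. For identical factors, a bound with $3d^2/2$ in place of $d^2$ is due to Bavarian, Mehraban and Wright; see [13, Theorem 1.27]. We need factors that are not identical. The auxiliary operator $Y$ in the proof is familiar from port-based teleportation [14].

**Lemma IV.3.** *For states $\rho_1,\dots,\rho_n$ on $\mathbb C^d$ with average $\sigma$,*
$$\operatorname{tr}\big[(\rho_1\otimes\dots\otimes\rho_n)\log N_n\big]\le-nS(\sigma)+d^2 .$$

*Proof.* By continuity we may assume that $\sigma$ is invertible. Add a tensor factor $\mathbb C^d$, labelled $0$. Let $\Psi_k=\sum_{i,j}|ii\rangle\langle jj|$ act on the factors $k$ and $0$, and put
$$Y=\sum_{k=1}^n\Psi_k\ge0,\qquad L=\operatorname{tr}_0\big[Y\log(Y/n)\big].$$
The operator $Y$ commutes with all $V_\pi$ and all $U^{\otimes n}\otimes\bar U$. Hence $L$ is a linear combination of the $P_\lambda$. For any matrix $B$, the operator $\operatorname{tr}_0[\Psi_kB^T_0]$ equals $B$ acting on the factor $k$.

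Let $\tau$ be an invertible state. Write $Y=\sum_ly_lY_l$ and $n\tau^T=\sum_jz_j|e_j\rangle\langle e_j|$ for the spectral decompositions. Multiply the scalar inequalities
$$y_l-z_j\le y_l\log(y_l/z_j)\le y_l^2/z_j-y_l$$
by the positive operators $\langle e_j|Y_l|e_j\rangle$ on $(\mathbb C^d)^{\otimes n}$, and sum over $l$ and $j$. The result is
$$0\le L-\log\tau^{\otimes n}\le\tfrac1n\operatorname{tr}_0\big[Y^2(\tau^T_0)^{-1}\big]-n\mathbf 1 .\tag{4}$$
The left inequality holds for every $\tau$, so $L\ge\log N_n$ by the definition of $m_\lambda$.

Now take $\tau=\sigma$. Since $\Psi_k^2=d\Psi_k$, the partial expectation of $Y^2$ in $\rho_1\otimes\dots\otimes\rho_n$ is
$$\sum_{k\ne l}\rho_k^T\rho_l^T+d\sum_k\rho_k^T\le n^2(\sigma^T)^2+nd\,\sigma^T .$$
The right side of (4) therefore has expectation at most $d^2$. The expectation of $\log\sigma^{\otimes n}$ is $-nS(\sigma)$, and the claim follows. ∎

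**Lemma IV.4.** *Suppose all $D_x$ are invertible, $x^n$ has type $p$, and $|s|\le\frac12$. Then*
$$\operatorname{tr}\big[D_{x^n}^{1+s}(\sigma^{-s})^{\otimes n}\big]\le\exp\big(ns\chi(p,W)+3ans^2\big).$$

*Proof.* We use the distribution of Nussbaum and Szkoła [15]. Let $(w_{x,i},e_{x,i})$ and $(z_j,e_j)$ be the eigenvalues and eigenvectors of $D_x$ and $\sigma$. Let $\iota=\log(w_{x,i}/z_j)$ with probability $p(x)w_{x,i}|\langle e_{x,i},e_j\rangle|^2$. Then
$$\mathbb E\iota=\chi(p,W),\qquad\mathbb Ee^{s\iota}=\sum_xp(x)\operatorname{tr}(D_x^{1+s}\sigma^{-s}).$$
We have $\mathbb Ee^{-\iota}=1$. From $p(x)D_x\le\sigma$ we get $p(x)D_x^{1/2}\sigma^{-1}D_x^{1/2}\le\mathbf 1$, whence $\mathbb Ee^{\iota}\le a$.

Taylor's formula and $\iota^2\le4e^{|\iota|/2}$ give $e^{s\iota}\le1+s\iota+2s^2e^{|\iota|}$. Thus $\mathbb Ee^{s\iota}\le\exp(s\chi(p,W)+3as^2)$. By the arithmetic-geometric mean inequality, the trace in the statement is at most $(\mathbb Ee^{s\iota})^n$. ∎

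**Theorem IV.5.** *For every channel $W$ into $\mathbb C^d$ and every word $x^n$ of type $p$, in the state $D_{x^n}$,*
$$\mathbb E\,\big|G_{x^n}-n\chi(p,W)\big|\le(a+1)d^2+4e^a\sqrt n .$$

*Proof.* By continuity we may assume that all $D_x$ are invertible. Write $\chi=\chi(p,W)$ and $G_{x^n}=X-Z$, where
$$X=\log N_{x^n}-\log\sigma^{\otimes n},\qquad Z=\log N_n-\log\sigma^{\otimes n}.$$
These observables commute, and $Z\ge0$ by (3). Lemma IV.3, applied to the whole block and to each group of positions, gives
$$\mathbb EZ\le d^2,\qquad\mathbb EX\le n\chi+ad^2 .$$

The operator $N_{x^n}$ commutes with $D_{x^n}$ and dominates it. Hence $D_{x^n}N_{x^n}^{-s}\le D_{x^n}^{1-s}$ for $s>0$. With $s=1/(2\sqrt n)$, Lemma IV.4 yields
$$\mathbb Ee^{-sX}\le\operatorname{tr}\big[D_{x^n}^{1-s}(\sigma^s)^{\otimes n}\big]\le e^{-sn\chi+a}.$$
Consequently $\mathbb E(n\chi-X)_+\le s^{-1}\mathbb Ee^{s(n\chi-X)}\le2e^a\sqrt n$. It remains to take expectations in
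$$|G_{x^n}-n\chi|\le Z+(X-n\chi)+2(n\chi-X)_+ .\qquad∎$$

## V. The Coding Theorem for Long Blocks

### A. The Direct Part

The following lemma converts a test into a deterministic code without discretizing $T$. As in [5], it combines the packing argument of [4] with the inequality of Hayashi and Nagaoka [16]. The proof is in the Appendix.

**Lemma V.1.** *Fix a type $p$ and a set of outcomes $(\boldsymbol\mu,\lambda)$. For a word $v$ of type $p$, let $\Pi_v$ be the projection onto these outcomes. Suppose that $\operatorname{tr}(D_v\Pi_v)\ge1-\varepsilon/4$ for all $W\in T$, and that $\operatorname{tr}(\omega\Pi_v)\le\beta$ for all permutation-invariant states $\omega$. Then*
$$\log M(T,n,\varepsilon)\ge-\log\beta-O(\log(n+1)).$$

**Theorem V.2 (Direct Part).** *For every $T$ with output dimension $d$,*
$$\log M(T,n,\varepsilon)\ge nC(T)-(a-1)\Delta(n,d)-O(d^2+\sqrt n).$$

*Proof.* We may assume $n\ge a$. Let $p^*$ attain the maximum in (1), and choose a type $p$ with $np(x)\ge(n-a)p^*(x)$ for all $x$. Concavity and nonnegativity of $\chi$ give
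$$n\chi(p,W)\ge(n-a)\chi(p^*,W)\ge nC(T)-a\log a\qquad(W\in T).$$

By Theorem IV.5 and Markov's inequality, there is a threshold $\gamma=nC(T)-O(d^2+\sqrt n)$ such that $G_v\ge\gamma$ has probability at least $1-\varepsilon/4$ in the state $D_v$, for every $W\in T$. By Lemma IV.2, the same event has probability at most
$$\beta=e^{-\gamma}(n+1)^{ad}B_n^{a-1}$$
in every permutation-invariant state. Lemmas V.1 and IV.1 complete the proof. ∎

### B. The Strong Converse

Every code of size $M$ has a subcode of constant type and size $M'\ge M(n+1)^{-a}$. In all converse proofs it therefore suffices to bound $M'$. The next argument is the standard one of [3], [17]. We include it to check that the constant does not depend on $d$.

**Theorem V.3 (Strong Converse).** *A code of constant type $p$, size $M'$ and maximal error at most $\varepsilon$ for $W$ satisfies $\log M'\le n\chi(p,W)+O(\sqrt n)$. Hence $\log M(T,n,\varepsilon)\le nC(T)+O(\sqrt n)$.*

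*Proof.* Suppose first that all $D_x$ are invertible. Some decoding operator satisfies $\operatorname{tr}(\sigma^{\otimes n}E_i)\le1/M'$. For $0<s\le1$, the quantity $\operatorname{tr}(\rho^{1+s}\tau^{-s})$ does not increase under measurements [18]. Applying this to the measurement $\{E_i,\mathbf 1-E_i\}$ and using Lemma IV.4, we obtain for $s\le\frac12$
$$(1-\varepsilon)^{1+s}M'^{\,s}\le\exp\big(ns\chi(p,W)+3ans^2\big).$$
By continuity this holds for all $W$. Take $s=1/(2\sqrt n)$. The second claim follows on taking the infimum over $W\in T$. ∎

### C. Optimality of the Dimension Term

To detect the cost of not knowing the channel, we average over many channels.

**Lemma V.4.** *Let $\nu$ be a probability measure on channels, let $\mathcal S$ be a set with $\nu(\mathcal S)>0$, and put $\bar D_v=\int D_v\,d\nu$. Consider a code of size $M'$ with maximal error at most $\varepsilon$ on $\mathcal S$. Suppose there are an operator $B$ and, for each codeword $v$, a projection $\Gamma_v$ with*
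$$\operatorname{tr}\big(D_v(\mathbf 1-\Gamma_v)\big)\le\frac{1-\varepsilon}4\quad(W\in\mathcal S),\qquad\Gamma_v\bar D_v\Gamma_v\le B .$$
*Then $M'\le4\operatorname{tr}B/((1-\varepsilon)\nu(\mathcal S))$.*

*Proof.* For $W\in\mathcal S$ and $v=v_i$, the triangle inequality for the Hilbert–Schmidt norm gives
$$\sqrt{1-\varepsilon}\le\|E_i^{1/2}D_v^{1/2}\|_2\le\|E_i^{1/2}\Gamma_vD_v^{1/2}\|_2+\tfrac12\sqrt{1-\varepsilon}.$$
Thus $\operatorname{tr}(\Gamma_vD_v\Gamma_vE_i)\ge(1-\varepsilon)/4$. Integration over $\mathcal S$ yields $\operatorname{tr}(BE_i)\ge\nu(\mathcal S)(1-\varepsilon)/4$. Now sum over $i$. ∎

For the rest of this section, $\nu$ is the normalized Lebesgue measure on the set of all channels into $\mathbb C^d$. This set is a convex body of dimension $k=a(d^2-1)$.

**Lemma V.5.** *For $d\ge a$, the shell $\mathcal S_0=\{W:R\le\chi(u,W)\le R+1/n\}$ satisfies $\nu(\mathcal S_0)\ge e^{-O(d^2)}/n$.*

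*Proof.* The function $\chi(u,\cdot)$ is convex. By the Brunn–Minkowski inequality,
$$h(t):=\nu\{W:\chi(u,W)\le t\}^{1/k}$$
is concave on $[0,\infty)$. It equals $1$ for $t\ge\log a$. Therefore
$$h(R)\ge\frac R{\log a},\qquad h(R+1/n)-h(R)\ge\frac{1-h(R)}{n(1+\log a)}.$$

Fix a channel $W^0$ with orthogonal outputs. By Fano's inequality and Holevo's bound, there is $\eta=\eta(a,R)>0$ such that $\chi(u,(1-\eta)W^0+\eta W)>R$ for every $W$. These channels form a set of measure $\eta^k$. Hence $k(1-h(R))\ge1-h(R)^k\ge\eta^k$, and
$$\nu(\mathcal S_0)\ge k\,h(R)^{k-1}\big(h(R+1/n)-h(R)\big)\ge\frac{(\eta R/\log a)^k}{n(1+\log a)}.\qquad∎$$

**Theorem V.6 (Converse).** *For $d\ge a$,*
$$\log M(T_{R,d},n,\varepsilon)\le nR-(a-1)\Delta(n,d)+O(d^2+\sqrt n).$$

*Proof.* Consider a subcode of constant type $p$ and size $M'$.

*Case 1: $p(x)<1/(2a)$ for some $x$.* The function $\chi(\cdot,W^{\rm s})$ has its unique maximum $R$ at $u$. Thus $\chi(p,W^{\rm s})\le R-\eta'$ for some $\eta'=\eta'(a,R)>0$. The claim follows from Theorem V.3, because $(a-1)\Delta(n,d)\le\eta'n+O(d^2)$.

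*Case 2: $n_x\ge n/(2a)$ for all $x$.* Put
$$\mathcal S=\{W\in\mathcal S_0:\chi(p,W)\le R+1/n\}\subset T_{R,d}.$$
Cyclic shifts of the input letters preserve $\nu$ and $\mathcal S_0$. By concavity, the average of $\chi(p,\cdot)$ over the shifts of $W$ is at most $\chi(u,W)$. Hence $\nu(\mathcal S)\ge\nu(\mathcal S_0)/a$.

By Theorem IV.5, there is $\theta=nR+O(d^2+\sqrt n)$ such that the projections $\Gamma_v$ onto $\{G_v\le\theta\}$ satisfy the first hypothesis of Lemma V.4. They also satisfy $\Gamma_vN_v\Gamma_v\le e^\theta N_n$.

Under $\nu$ the states $D_x$ are independent. Each is distributed as the marginal of a uniformly random unit vector in $\mathbb C^d\otimes\mathbb C^d$ [19]. The symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes m}$ is $\bigoplus_\mu Q_\mu\otimes Q_\mu$, so Lemma IV.1 gives
$$\int D_x^{\otimes m}\,d\nu=\binom{m+d^2-1}{m}^{-1}\sum_\mu\frac{q_\mu}{f_\mu}P_\mu\le\binom{m+d^2-1}{m}^{-1}B_mN_m .$$
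Here
$$\binom{m+d^2-1}{m}\ge\frac1{m+1}\binom{m+d^2}{d^2}\ge\frac{e^{2\Delta(m,d)}}{m+1}.$$
Since $\Delta(n_x,d)\ge\Delta(n,d)-\frac{d^2}2\log(2a)$, it follows that
$$\bar D_v\le\exp\big(-a\Delta(n,d)+O(d^2+\sqrt n)\big)N_v .$$
Lemma V.4 therefore applies with $B=\exp\big(nR-a\Delta(n,d)+O(d^2+\sqrt n)\big)N_n$. Finally,
$$\operatorname{tr}N_n=\sum_\lambda q_\lambda f_\lambda m_\lambda\le(n+1)^dB_n\le\exp\big(\Delta(n,d)+O(d^2+\sqrt n)\big).$$
Together with Lemma V.5 this proves the theorem. ∎

## VI. Short Blocks

When $n=O(d^2)$, the error bound in Theorem IV.5 is as large as the quantity being estimated. We therefore change the statistic. For a positive integer $s$, put
$$\Phi_s(\lambda):=\sum_{(i,j)\in\lambda}\log\Big(1+\frac{j-i}s\Big)$$
if $\lambda$ has at most $s$ rows, and $\Phi_s(\lambda):=-\infty$ otherwise.

The Jucys–Murphy operators $J_k=\sum_{i<k}V_{(ik)}$ commute. Their joint eigenvectors in $F_\lambda$ are indexed by the standard tableaux of shape $\lambda$, and the eigenvalue of $J_k$ is the content $j-i$ of the box containing $k$. With $\operatorname{cyc}(\pi)$ the number of cycles of $\pi$, Jucys' identity [20] reads
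$$\Omega_s:=\sum_{\pi\in S_n}s^{\operatorname{cyc}(\pi)-n}V_\pi=\prod_{k=1}^n\Big(\mathbf 1+\frac{J_k}s\Big)=\sum_\lambda e^{\Phi_s(\lambda)}P_\lambda .\tag{5}$$

Let $\mathrm{SW}(\rho,m)$ be the law of the diagram measured on $\rho^{\otimes m}$. It depends only on the nonzero spectrum of $\rho$. For a matrix $B\ge0$, put
$$\psi_s(B):=\operatorname{tr}\big[(s+B)\log(\mathbf 1+B/s)-B\big].$$

**Lemma VI.1.** *Let $\rho$ be a state on $\mathbb C^d$, let $\mu\sim\mathrm{SW}(\rho,m)$, and let $s\ge d$. Then $\mathbb E\Phi_s(\mu)\le\psi_s(m\rho)$. If $s\ge2d$, then also*
$$\mathbb E\Phi_s(\mu)\ge\psi_s(m\rho)-\frac{m^2}{2s^2}-\log(1+m).$$

*Proof.* Fix $k<m$ and write $J=J_{k+1}$, so that $J\ge1-d$. Let $\mathbb E_k$ denote the partial expectation over the first $k$ factors in the state $\rho^{\otimes k}$. Regard $\rho$ as acting on the factor $k+1$, and put $\Theta=J-k\rho$. Then
$$\mathbb E_k\Theta=0,\qquad\mathbb E_k\Theta^2=k(\mathbf 1-\rho^2)\le k\mathbf 1 .$$
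For $t\ge d$ and $X_t=(t+k\rho)^{-1}$, the resolvent identity gives
$$(t+J)^{-1}=X_t-X_t\Theta X_t+X_t\Theta(t+J)^{-1}\Theta X_t .$$
Consequently
$$0\le\mathbb E_k(t+J)^{-1}-X_t\le\frac{k}{t^2(t-d+1)}\mathbf 1 .$$
Integrating over $t\ge s$, we find that $\log(s+k\rho)-\mathbb E_k\log(s+J)$ is positive, and is at most $k/s^2$ when $s\ge2d$.

Take the expectation in $\rho$ and sum over $k$, using (5). The resulting sum $\sum_{k<m}\operatorname{tr}\rho\log(\mathbf 1+k\rho/s)$ is a lower Riemann sum for
$$\int_0^m\operatorname{tr}\rho\log(\mathbf 1+t\rho/s)\,dt=\psi_s(m\rho).$$
The integrand increases from $0$ to at most $\log(1+m)$, which bounds the error of this sum. ∎

The bounded-difference argument in the next proof was applied to other functions of the diagram in [21].

**Lemma VI.2.** *In the same setting, with $s\ge d$ and $m\ge1$,*
$$\mathbb P\big(|\Phi_s(\mu)-\mathbb E\Phi_s(\mu)|\ge t\big)\le2\exp\Big(-\frac{2t^2}{m\log^2(m+d)}\Big).$$

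*Proof.* The law $\mathrm{SW}(\rho,m)$ is that of the Robinson–Schensted–Knuth shape of $m$ independent letters drawn from the spectrum of $\rho$. By Greene's theorem, $\mu_1+\dots+\mu_j$ is the largest total length of $j$ disjoint nondecreasing subsequences; see [13] for both facts. Changing one letter thus changes each partial sum by at most one.

Let $\mu'$ be the changed shape, and put $w_i=\log(\mu_i'+s-i+1)$, a decreasing sequence. Up to a constant, $\Phi_s(\mu)$ equals $\sum_{i\le d}\log(\mu_i+s-i)!$. Convexity and summation by parts give
$$\Phi_s(\mu')-\Phi_s(\mu)\le\sum_i(\mu_i'-\mu_i)w_i\le w_1-w_d\le\log(m+d).$$
The same bound holds with $\mu$ and $\mu'$ exchanged. The claim is now McDiarmid's bounded-differences inequality. ∎

### A. The Direct Part

**Lemma VI.3.** *Let $v$ have uniform type, let $as\ge d$, and put $\Lambda_v=\sum_x\Phi_s(\mu_x)-\Phi_{as}(\lambda)$. Then $\operatorname{tr}(\omega e^{\Lambda_v})\le(n+1)^a$ for every permutation-invariant state $\omega$.*

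*Proof.* For an arbitrary word $v$, let $\Omega_{s,v}\ge0$ be the tensor product of the operators $\Omega_s$ on its groups of positions. Exactly $a^{\operatorname{cyc}(\pi)}$ words are constant on the cycles of $\pi$. By (5), therefore,
$$a^{-n}\sum_{v\in A^n}\Omega_{s,v}=\Omega_{as}.$$
The operator $\Omega_{as}$ is invertible and commutes with each $\Omega_{s,v}$. Hence the nonnegative numbers $\operatorname{tr}(\omega\,\Omega_{s,v}\Omega_{as}^{-1})$ have average one. They are equal for all words of uniform type, and these words make up a fraction at least $(n+1)^{-a}$ of $A^n$. ∎

**Theorem VI.4 (Direct Part).** *There is $\kappa=\kappa(a,R)>0$ such that, for $d\ge a$ and $n\le d^2$,*
$$\log M(T_{R,d},n,\varepsilon)\ge\kappa\,n^2/d^2-O\big(\sqrt n\log^2(n+1)\big).$$

*Proof.* The claim is trivial for $n<d$, so let $n\ge d$. Put $m=\lfloor n/a\rfloor\ge n/(2a)$. We use words of uniform type and length $am$, and ignore the remaining positions.

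Let $W\in T_{R,d}$ and $\sigma=\frac1a\sum_xD_x$. By Alicki and Fannes [22], the conditional entropy of one system given another is uniformly continuous in trace norm, with a modulus depending only on the dimension of the first system. Comparing $W$ with the constant channel $\sigma$, we obtain
$$\sum_x\|D_x-\sigma\|_1^2\ge\delta=\delta(a,R)>0 .$$

Put $\tilde D_x=(s+mD_x)/(sd+m)$, and define $\tilde\sigma$ likewise. Since $\psi_{as}(am\sigma)=a\psi_s(m\sigma)$, Pinsker's inequality for the relative entropy gives
$$\sum_x\psi_s(mD_x)-\psi_{as}(am\sigma)=(sd+m)\sum_xS(\tilde D_x\|\tilde\sigma)\ge\frac{\delta m^2}{2(sd+m)}.$$
Take $s=Ld$ with $L=\max\{2,\lceil4a/\delta\rceil\}$. Using Lemma VI.1 and $m\le d^2$, we get
$$\sum_x\mathbb E_{\mathrm{SW}(D_x,m)}\Phi_s-\mathbb E_{\mathrm{SW}(\sigma,am)}\Phi_{as}\ge\frac{\delta m^2}{4(L+1)d^2}-a\log(1+m).$$

In the state $D_v$, the diagram $\mu_x$ has law $\mathrm{SW}(D_x,m)$. The law of $\lambda$ is the same for all words of uniform type, so it is at most $(n+1)^a\,\mathrm{SW}(\sigma,am)$. Lemma VI.2 now provides a threshold
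$$\gamma=\kappa n^2/d^2-O\big(\sqrt n\log^2(n+1)\big),$$
independent of $W$, such that $\Lambda_v\ge\gamma$ with probability at least $1-\varepsilon/4$. By Lemma VI.3 we may apply Lemma V.1 with $\beta=(n+1)^ae^{-\gamma}$. ∎

### B. The Converse

Let $\mathbf r=(r_x)$ be positive integers with sum $d$. Denote by $T^\perp_{\mathbf r}$ the set of channels whose outputs $D_x$ are maximally mixed on mutually orthogonal subspaces of dimensions $r_x$. These channels are noiseless, so $T^\perp_{\mathbf r}\subset T_{R,d}$ for every $R$. They form a single orbit of $U(d)$, and we now let $\nu$ be its invariant probability measure. The following formula is an instance of the Weingarten calculus [23].

**Lemma VI.5.** *For every word $v$,*
$$\int D_v\,d\nu=d^{-n}e^{\Lambda^{\mathbf r}_v},\qquad\text{where }\ \Lambda^{\mathbf r}_v:=\sum_x\Phi_{r_x}(\mu_x)-\Phi_d(\lambda).$$

*Proof.* Both sides lie in the span of the $V_\pi$, so it suffices to compare their traces against each $V_\pi$. Let $z$ be the element of the group algebra of $S_n$ that defines $\bigotimes_x\Omega_{r_x}$ through the first sum in (5).

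The trace $\operatorname{tr}(D_vV_\pi)$ is a product over the cycles of $\pi$. A cycle of length $l$ contributes $r_x^{1-l}$ if all its positions carry the same letter $x$, and zero otherwise. Hence this trace is the coefficient of $\pi^{-1}$ in $z$.

By (2), the trace of the right side against $V_\pi$ is
$$\sum_\lambda\frac{f_\lambda}{n!}\operatorname{tr}_{F_\lambda}(z\pi),$$
summed over the diagrams with at most $d$ rows. If $\lambda$ has more than $\sum_xr_x=d$ rows, the Littlewood–Richardson rule forces some $\mu_x$ to have more than $r_x$ rows, so $z$ vanishes on $F_\lambda$. The sum thus extends to all $\lambda$. By Fourier inversion it is again the coefficient of $\pi^{-1}$ in $z$. ∎

Consider a code of constant type $p$ and size $M'$, and suppose $d\ge2a$. Choose $\mathbf r$ with $r_x\ge(d-a)p(x)$ for all $x$, and suppose the code has maximal error at most $\varepsilon$ on $T^\perp_{\mathbf r}$. The law of $(\boldsymbol\mu,\lambda)$ in $D_v$ is the same for all these channels and all codewords. Lemmas V.4 and VI.5, with $B=e^\theta d^{-n}\mathbf 1$, show that
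$$\mathbb P(\Lambda^{\mathbf r}_v>\theta)\le\frac{1-\varepsilon}4\quad\Longrightarrow\quad\log M'\le\theta+\log\frac4{1-\varepsilon}.\tag{6}$$

Write $\mathrm{SW}(r,m)$ for the law associated with the maximally mixed state on $\mathbb C^r$. Then $\mu_x\sim\mathrm{SW}(r_x,n_x)$. Moreover, $\mathbf 1/d=\sum_x(r_x/d)D_x$. Under the letter distribution $r_x/d$, the type $p$ has probability at least $(1-a/d)^n(n+1)^{-a}$. Therefore
$$\text{law of }\lambda\ \le\ (n+1)^ae^{2an/d}\,\mathrm{SW}(d,n).\tag{7}$$

**Theorem VI.6 (Converse).** *For $d\ge a$,*
$$\log M(T_{R,d},n,\varepsilon)=O\big(n^2/d^2+\log(n+1)\big).$$

*Proof.* For $d<2a$ this follows from Theorem V.3. Otherwise we use (6).

By (2), $\mathrm{SW}(r,m)$ gives $\mu$ the probability $e^{\Phi_r(\mu)}f_\mu^2/m!$. Since $\sum_\mu f_\mu^2=m!$, we have $\mathbb Ee^{-\Phi_r}\le1$. Together with Lemma VI.1 this gives
$$\mathbb E(\Phi_r)_+\le1+\psi_r(m\mathbf 1/r)\le1+\frac{m^2}{2r^2}.$$
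As $n_x/r_x\le2n/d$, Markov's inequality bounds $\sum_x\Phi_{r_x}(\mu_x)$ by $O(1+n^2/d^2)$, except with probability $(1-\varepsilon)/8$.

By (7),
$$\mathbb P(\Phi_d(\lambda)<-t)\le(n+1)^ae^{2an/d-t}.$$
This is at most $(1-\varepsilon)/8$ for some $t=O(n/d+\log(n+1))$. Since $n/d\le1+n^2/d^2$, the theorem follows. ∎

### C. An Exact Rate in the Critical Regime

Define
$$\phi(t)=\begin{cases}t/2,&t\le1,\\ \log t+\dfrac1{2t},&t\ge1,\end{cases}\qquad g(c)=\int_0^1\phi(ct)\,dt=\begin{cases}c/4,&c\le1,\\ \log c-1+\dfrac{5+2\log c}{4c},&c\ge1.\end{cases}$$
Both functions are increasing and concave. The function $\phi$ is the one in Page's asymptotic formula for the entropy deficit of a random state [24].

**Lemma VI.7.** *If $r\to\infty$, $m/r^2\to c\in(0,\infty)$ and $\mu\sim\mathrm{SW}(r,m)$, then $\mathbb E\Phi_r(\mu)/m\to g(c)$.*

*Proof.* Let $\mu$ have $k$ boxes. Its rescaled transition measure $\mathfrak m_\mu$ puts mass $f_{\mu'}/((k+1)f_\mu)$ at $1+(j-i)/r$, for each diagram $\mu'$ obtained by adding a box $(i,j)$. This is a probability measure with mean $1$ and variance $k/r^2$ [25, §1.1].

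In the maximally mixed state, the first $k$ and the first $k+1$ factors yield the pair $(\mu,\mu')$ with probability $f_\mu q_{\mu'}/r^{k+1}$. By (2),
$$\mathbb E\log\Big(\mathbf 1+\frac{J_{k+1}}r\Big)=\mathbb E_{\mu\sim\mathrm{SW}(r,k)}\int y\log y\,d\mathfrak m_\mu(y).\tag{8}$$

Biane [25, Theorem 3 and its proof] showed that, if $k/r^2\to t>0$, the moments of $\mathfrak m_\mu$ converge in probability to those of the Marchenko–Pastur law with mean $1$ and variance $t$. Apart from a possible atom at zero, this law has the density
$$\frac{\sqrt{4t-(y-1-t)^2}}{2\pi ty}.$$
It is compactly supported, so $\mathfrak m_\mu$ converges to it weakly in probability. The second moments are bounded deterministically. Hence (8) converges to the integral of $y\log y$ against the limit, which is
$$\frac2\pi\int_0^\pi\log\big|1+\sqrt t\,e^{i\vartheta}\big|^2\sin^2\vartheta\,d\vartheta=\phi(t).$$
The last equality follows by expanding the logarithm in a cosine series.

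By Jensen's inequality, (8) lies between $0$ and $\log(1+k/r^2)$. Summing over $k<m$ and applying dominated convergence proves the lemma. ∎

**Theorem VI.8.** *Fix $a$ and $\varepsilon\in(0,1)$. Let $d\to\infty$ and $n/d^2\to c\in(0,\infty)$.*

1. *If $T$ contains all the sets $T^\perp_{\mathbf r}$, in particular if $T=T_{R,d}$, then*
$$\limsup\tfrac1n\log M(T,n,\varepsilon)\le g(ac)-g(c).$$
2. *Suppose $a$ divides $n$ and $d$, and let $r_x=d/a$ for all $x$. The largest rate of a code of uniform type with maximal error at most $\varepsilon$ on $T^\perp_{\mathbf r}$ converges to $g(ac)-g(c)$.*

*Proof.* For 1, take subcodes of constant type $p$, choose $\mathbf r$ as before (6), and pass to a subsequence along which $p\to p^*$. Then $r_x/d\to p^*(x)$. If $p^*(x)>0$, Lemma VI.7 gives
$$\tfrac1n\mathbb E\Phi_{r_x}(\mu_x)\to p^*(x)\,g\big(c/p^*(x)\big).$$
If $p^*(x)=0$, the bounds on (8) place this expectation between $0$ and $p(x)\log\big(1+4n/(p(x)d^2)\big)$, which tends to zero.

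By Lemma VI.2, a deviation of size $\delta n$ from any of the means has probability at most $2\exp(-2\delta^2n/\log^2(n+d))$. This still tends to zero after multiplication by the factor $e^{O(\sqrt n)}$ in (7). Thus, in probability,
$$\frac1n\Lambda^{\mathbf r}_v\to\sum_{x:\,p^*(x)>0}p^*(x)\,g\big(c/p^*(x)\big)-g(c).\tag{9}$$
Since $g$ is concave and increasing, the limit is at most $g(ac)-g(c)$. Now apply (6).

For 2, take $p=u$ and $r_x=d/a$. The limit in (9) is then $g(ac)-g(c)$, and (6) gives the converse. With $s=d/a$, the statistic $\Lambda^{\mathbf r}_v$ is that of Lemma VI.3. Applying Lemma V.1 to the event $\Lambda^{\mathbf r}_v\ge n(g(ac)-g(c)-\delta)$, for arbitrary $\delta>0$, gives the direct part. The codes constructed in that lemma have the prescribed type. ∎

## VII. Conclusion

For a fixed input alphabet and a fixed maximal error probability, the ratio $c=n/d^2$ decides whether the compound capacity formula applies. Let $d\to\infty$ with $c$ fixed. For large $c$, the optimal rate for $T_{R,d}$ is
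$$R-\frac{a-1}{2}\,\frac{\log c}{c}+O(1/c).$$
For small $c$, it lies between two positive multiples of $c$.

The loss occurs even without noise. Let $a=2$, and let the two outputs be maximally mixed on unknown orthogonal subspaces of dimension $d/2$. A receiver who knows the subspaces obtains $\log2\approx0.693$ nats per use. A receiver who does not, using codes of uniform type and length $n=d^2/2$, obtains asymptotically exactly $g(1)-g(1/2)=1/8$ nat per use.

We have not determined the limiting rate of $T_{R,d}$ at a given finite $c$, nor the behavior when the input alphabet also grows.

## Appendix: Proof of Lemma V.1

Let $v,v'$ be independent and uniform among the words of type $p$. Let $\tau(v,v')$ be their joint type, and let $\mathsf q$ be its distribution. There are at most $t_n=(n+1)^{a^2}$ joint types, so $\mathbb E[1/\mathsf q(\tau)]\le t_n$.

For any channel, $\operatorname{tr}(D_v\Pi_{v'})$ depends only on $\tau(v,v')$. Its mean is at most $\beta$, because the average of $D_v$ over the type class is permutation invariant. Hence
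$$\operatorname{tr}(D_v\Pi_{v'})\le\beta/\mathsf q(\tau(v,v'))\qquad\text{for all }v,v'\text{ and all }W.\tag{10}$$

Draw $2M$ words independently and uniformly from the type class. For some realization, the average over $i$ of $\sum_{j\ne i}1/\mathsf q(\tau(v_i,v_j))$ is at most $2Mt_n$. Keep $M$ words for which this sum is at most $4Mt_n$. This selection does not involve the channel.

Put $\Sigma=\sum_j\Pi_{v_j}$ and $E_i=\Sigma^{-1/2}\Pi_{v_i}\Sigma^{-1/2}$, with the inverse taken on the support. Hayashi and Nagaoka [16, Lemma 2] proved that
$$\mathbf 1-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le2(\mathbf 1-X)+4Y$$
whenever $0\le X\le\mathbf 1$ and $Y\ge0$. By (10), for every $i$ and every $W\in T$,
$$1-\operatorname{tr}(D_{v_i}E_i)\le\frac\varepsilon2+16Mt_n\beta .$$
This is at most $\varepsilon$ for $M=\lfloor\varepsilon/(32t_n\beta)\rfloor$. A code of size one always exists, so in every case there is a code of type $p$ and size at least $\varepsilon/(64t_n\beta)$. ∎

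## References

[1] I. Bjelaković and H. Boche, "Classical capacities of compound and averaged quantum channels," *IEEE Trans. Inf. Theory* 55 (2009); arXiv:0710.3027.

[2] D. Blackwell, L. Breiman and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.* 30 (1959).

[3] J. Wolfowitz, "Simultaneous channels," *Arch. Rational Mech. Anal.* 4 (1960).

[4] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[5] M. Hayashi, "Universal coding for classical-quantum channel," *Commun. Math. Phys.* 289 (2009).

[6] I. Bjelaković, H. Boche, G. Janßen and J. Nötzel, "Arbitrarily varying and compound classical-quantum channels and a note on quantum zero-error capacities," *Lecture Notes in Comput. Sci.* 7777 (2013).

[7] M. Mosonyi, "Coding theorems for compound problems via quantum Rényi divergences," *IEEE Trans. Inf. Theory* 61 (2015).

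[8] K. Watanabe, M. Hayashi, T. Matsuura and H.-C. Cheng, "Universality sacrifices reliability in classical-quantum channel coding," arXiv:2610.01941.

[9] A. Cacioppo, J. Nötzel and M. Rosati, "Compound channel capacities under energy constraints and application," arXiv:2105.04274.

[10] M. Hayashi, "Universal approximation of multi-copy states and universal quantum lossless data compression," *Commun. Math. Phys.* 293 (2010).

[11] W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, 1991.

[12] M. Keyl and R. F. Werner, "Estimating the spectrum of a density operator," *Phys. Rev. A* 64 (2001).

[13] R. O'Donnell and J. Wright, "Efficient quantum tomography II," *Proc. STOC* (2017); arXiv:1612.00034.

[14] S. Ishizaka and T. Hiroshima, "Asymptotic teleportation scheme as a universal programmable quantum processor," *Phys. Rev. Lett.* 101 (2008).

[15] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.* 37 (2009).

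[16] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory* 49 (2003).

[17] T. Ogawa and H. Nagaoka, "Strong converse and Stein's lemma in quantum hypothesis testing," *IEEE Trans. Inf. Theory* 46 (2000).

[18] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.* 23 (1986).

[19] K. Życzkowski and H.-J. Sommers, "Induced measures in the space of mixed quantum states," *J. Phys. A* 34 (2001).

[20] A.-A. A. Jucys, "Symmetric polynomials and the center of the symmetric group ring," *Rep. Math. Phys.* 5 (1974).

[21] J. Acharya, I. Issa, N. V. Shende and A. B. Wagner, "Measuring quantum entropy," arXiv:1711.00814.

[22] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A* 37 (2004).

[23] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.* 264 (2006).

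[24] D. N. Page, "Average entropy of a subsystem," *Phys. Rev. Lett.* 71 (1993).

[25] P. Biane, "Approximate factorization and concentration for characters of symmetric groups," *Int. Math. Res. Not.* (2001); arXiv:math/0006111.
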